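# SPSA-based Midrange Consensus: Distributed Tracking over Switching Directed Networks with Two-Number Messages

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A network of $n$ agents has to follow a point of $\mathbb R^d$ that moves by at most $\delta$ per step. Each agent measures only values of its own smooth convex loss, which is minimized at this point but may be flat in most directions. The links are directed and switching, and connectivity is not assumed. We require only that the losses reaching an agent during each window of $B$ steps jointly determine the point, with condition number $\kappa$. We propose a Simultaneous Perturbation Stochastic Approximation (SPSA) algorithm in which the agents share a clock and a random direction, and broadcast only a running maximum and minimum. Without noise its tracking error is $O(\kappa^2(d+\kappa^2\ell^3)B\delta\,\ell)$, where $\ell=\ln(2nB)$. Unknown-but-bounded noise adds an explicit term. If the losses may change shape every two steps and $d\ge C\kappa^2\ln(2\kappa)$, every algorithm has worst-case error $\Omega(\kappa^2dB\delta)$, even with unlimited messages. On this class, in high dimension and for small noise, two-number messages therefore attain the minimax error up to the factor $\ell$. By contrast, linear local voting can have error exponential in $n$ on a fixed strongly connected graph.**

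## I. INTRODUCTION

A sensor in a large network usually sees a small part of the process being monitored. To follow the whole process it has to rely on other sensors, over links that may be one-way, intermittent and narrow.

SPSA [2] suits such sensors because it needs only two values of a loss per iteration. With a constant step-size it tracks a drifting minimum under bounded noise that has no statistical regularity [3]. Erofeeva, Granichin, Amelina, Ivanskiy, and Jiang [1] combined it with a local voting protocol on a strongly connected digraph; see also [4]. Their aim was to dispense with strong convexity when the local losses are convex and share a minimizer. The assumptions listed in [1] are satisfied by identically zero losses, so some condition of joint excitation has to be added. This leaves two questions. How little must the network and the losses provide together, and how accurately can the minimizer then be tracked?

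Related questions have been studied for adaptive filters [5], constrained consensus [6], and linear equations [7]. For linear equations on switching digraphs, Liu, Morse, Nedić, and Başar [8] found the weakest condition under which their projection algorithm converges exponentially. It does not require connectivity. Their rate bound, however, guarantees a relative progress of at most $n^{1-\tau}$ in $\tau$ steps [8, Corollary 1]. Polynomial bounds for learning from intermittent measurements are known on undirected graphs [9]. On digraphs, linear averaging can attenuate a piece of information by a constant factor at every hop. Relaying all the data avoids this, but the messages then grow with the network.

This paper gives an algorithm that has neither drawback. The agents project their estimates on a common SPSA direction, flood the largest and smallest values, and move towards the midpoint. The results are as follows.

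- Under a joint excitation condition, with no connectivity assumption, the error is linear in the window length $B$ and depends on $n$ only through logarithms (Theorem 1). For quadratic losses of fixed shape, the condition is necessary for any algorithm to have a uniformly bounded error (Proposition 1).
- For losses of changing shape, high dimension and small noise, the minimax error is $\kappa^2dB\delta$ up to one logarithmic factor (Theorem 2 and Corollary 1). In this regime, unlimited communication gains at most that factor over two numbers per message.
- The algorithm of [1] can have error $2^{n-3}\delta$ on a fixed graph on which the new bound is nearly linear in $n$ (Proposition 2).

Several ingredients are known. Flooding extreme values and taking their midpoint is the amortized midpoint algorithm for scalar consensus [10]. The dimension-free versions in [11], [12] work with the whole set of received vectors. Scalar messages along a common random direction are used with linear mixing in [13]. The mean direction of our step points to the Steiner point [14], which has also been used for chasing convex bodies [15]. Our lower bound reveals hidden orthogonal directions one at a time, as in [16], [17]. Lower bounds for tracking with gradients appear in [18], and for static minimization from exact values in [19]. What we add is a quantitative contraction property of the projected midrange, its use for tracking, and a lower bound in which $\kappa^2$, $d$ and $B$ multiply.

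Section II collects notation and standard facts. Sections III and IV describe the problem and the algorithm. Section V contains the assumptions and the theorems, Section VI a comparison with local voting, and Section VII the conclusions. The main proofs are in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

Let $\mathcal N=\{1,\dots,n\}$ be the set of agents. Upper indices $i,j$ label agents. At instant $t=1,2,\dots$, agent $i$ receives the messages of a set $\mathcal N_t^i\subset\mathcal N$ that contains $i$. For $s\le t$ we write $(j,s)\rightsquigarrow(i,t)$ if there are agents $j=i_{s-1},i_s,\dots,i_t=i$ with $i_{\tau-1}\in\mathcal N_\tau^{i_\tau}$ for $\tau=s,\dots,t$. This means that what $j$ knows at instant $s$ can be relayed to $i$ by instant $t$.

The norm $\|\cdot\|$ is Euclidean. Unnumbered $c$ and $C$ denote positive absolute constants that may change from line to line. For a random variable $X$ and $p=1,2$, put
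$$\|X\|_{\psi_p}=\inf\{K>0:\mathbb E\exp(|X|^p/K^p)\le2\}.$$
We use the following facts; see [20], [21, Lemma 2.2.2], and [22].

*P1:* $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$, $(\mathbb EX^4)^{1/4}\le C\|X\|_{\psi_p}$, and $P(|X|>u)\le2\exp(-u^2/\|X\|_{\psi_2}^2)$. For independent uniform signs $\sigma_l$, $\|\sum_l\sigma_lb_l\|_{\psi_2}\le C(\sum_lb_l^2)^{1/2}$.

*P2:* $\|\max_{j\le N}|X_j|\|_{\psi_2}\le C\sqrt{\ln(2N)}\max_j\|X_j\|_{\psi_2}$, whatever the dependence between the $X_j$.

*P3:* If $\Delta$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$ and $h$ is $L$-Lipschitz on that sphere, then $\|h(\Delta)-\mathbb Eh(\Delta)\|_{\psi_2}\le CL$.

*P4:* If $G$ is a standard Gaussian vector and $h$ is Lipschitz, then $\mathbb E[Gh(G)]=\mathbb E\nabla h(G)$ and $\mathrm{Var}\,h(G)\le\mathbb E\|\nabla h(G)\|^2$.

## III. PROBLEM STATEMENT

An unknown point $\theta_t\in\mathbb R^d$ moves with time. At instant $t$, agent $i$ chooses $\mathbf x_t^i\in\mathbb R^d$ and observes
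$$y_t^i=\phi_t^i(\mathbf x_t^i-\theta_t)+v_t^i. \tag{1}$$
Here $\phi_t^i$ is an unknown function minimized at the origin, called the *shape* of the loss, and $v_t^i$ is noise. The agent then broadcasts a message, receives the messages of $\mathcal N_t^i$, and outputs an estimate $\widehat\theta_t^i$. An *algorithm* is any rule, possibly randomized, for doing this. The initial estimates are nonrandom.

The shapes, minimizers, neighbor sets and noise are called the *data*. We measure the error at the worst agent:
$$e_t=\Big(\mathbb E\max_{i\in\mathcal N}\|\widehat\theta_t^i-\theta_t\|^2\Big)^{1/2}.$$

Fix an integer $m\ge1$ and a multiple $B$ of $2m$. Time is cut into consecutive *slots* of $2m$ instants and *windows* of $B$ instants. Window $k$ consists of the instants $(k-1)B<t\le kB$. Define
$$\mathcal C_k^i=\{(j,s):\ s\text{ ends a slot in window }k,\ (j,s)\rightsquigarrow(i,kB)\}.$$
This set lists the slots of measurements that can reach agent $i$ within the window.

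## IV. SPSA-BASED MIDRANGE CONSENSUS ALGORITHM

Choose a step-size $\alpha>0$ and a perturbation scale $\beta>0$. Let $M$ be a Lipschitz constant of the gradients of the losses. Let $\Delta_1,\Delta_2,\dots$ be independent and uniform on the sphere of radius $\sqrt d$. These vectors are common to all agents, for example through a shared seed. Each agent also draws independent uniform signs $\sigma_l^i$.

During window $k$, agent $i$ holds its estimate at $\widehat\theta^i=\widehat\theta^i_{(k-1)B}$. It sets two registers to $\overline b^i=\underline b^i=\langle\Delta_k,\widehat\theta^i\rangle$ and proceeds as follows.

1) *Measurement.* It uses the points
$$\mathbf x_{2l}^i=\widehat\theta^i+\sigma_l^i\beta\Delta_k,\qquad \mathbf x_{2l-1}^i=\widehat\theta^i-\sigma_l^i\beta\Delta_k.$$

2) *Vote.* At the last instant $s$ of each slot it computes
$$g_s^i=\frac1m\sum_{l:\ s-2m<2l\le s}\sigma_l^i\,\frac{y_{2l}^i-y_{2l-1}^i}{2\beta},\qquad b_s^i=\langle\Delta_k,\widehat\theta^i\rangle-\frac{g_s^i}{M}.$$
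It replaces $\overline b^i$ by $\max\{\overline b^i,b_s^i\}$ and $\underline b^i$ by $\min\{\underline b^i,b_s^i\}$.

3) *Exchange.* At every instant $t$, after any vote, it broadcasts its two registers. It then replaces them by $\max_{j\in\mathcal N_t^i}\overline b^j$ and $\min_{j\in\mathcal N_t^i}\underline b^j$.

4) *Update.* After the last exchange of the window it sets
$$\widehat\theta_{kB}^i=\widehat\theta^i+\alpha\Delta_k\Big(\frac{\overline b^i+\underline b^i}{2}-\langle\Delta_k,\widehat\theta^i\rangle\Big). \tag{2}$$

We refer to steps 1–4 as algorithm (2). It needs no identifiers, edge weights or degrees. For one agent and $B=2$, it is SPSA with spherical perturbations and step-size $\alpha/(2M)$.

An extreme value travels without attenuation and is unaffected by arriving several times. Taking extremes along one direction could still increase the Euclidean error. Lemma 1 in the Appendix shows that, on average, the step points inside the smallest ball around the target that contains all the estimates. The margin is governed by the diameter of the set of points behind the received votes.

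## V. ASSUMPTIONS AND MAIN RESULTS

We make the following assumptions, with $\delta>0$ and $\mu>0$.

*1:* Each $\phi_t^i$ is convex, is minimized at $0$, and has an $M$-Lipschitz gradient. It does not change within a slot.

*2:* $\|\theta_t-\theta_{t-1}\|\le\delta$.

*3:* $|v_{2l}^i-v_{2l-1}^i|\le c_v$.

*4 (joint excitation):* For every window $k$, agent $i$, and $z\in\mathbb R^d$,
$$\max_{(j,s)\in\mathcal C_k^i}\|\nabla\phi_s^j(z)\|\ge\mu\|z\|.$$
We put $\kappa=M/\mu\ge1$.

*5:* Let $\mathcal F_k$ be generated by the data up to instant $kB$ and by the perturbations and signs of the windows before $k$. The perturbation and signs of window $k$ are independent of $\mathcal F_k$.

Assumption 5 holds for arbitrary nonrandom data. It also allows the data to react to earlier windows. For $m=1$, Assumption 1 lets the shapes change arbitrarily after every pair of measurements.

*Examples.* Say that the network has *fixed shapes with parameters* $(B_0,\mu)$ if $\phi_t^j=\phi^j$ for all $t$ and
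$$\max_{j:\ (j,t-B_0+1)\rightsquigarrow(i,t)}\|\nabla\phi^j(z)\|\ge\mu\|z\|\quad\text{for all }i,\ z,\ t\ge B_0. \tag{3}$$
Then Assumption 4 holds for every $m$, with $B=2m(1+\lceil B_0/(2m)\rceil)$. Indeed, at least $B_0$ instants remain after the first slot of each window.

On a fixed strongly connected graph of diameter $B_0$, condition (3) holds whenever the average of the shapes is $\mu$-strongly convex. In the experiment of [1], each agent sees one coordinate and $\kappa^2=d$. Condition (3) can also hold when two groups of agents never hear from each other. It is the counterpart of the joint $\mathcal D$-connectivity of [8].

*Definition.* A number $\bar L$ is an *asymptotic bound* of the error if $\limsup_{t\to\infty}e_t\le\bar L$. The *minimax error* $L^*$ is the infimum, over all algorithms, of the supremum of $\limsup_t e_t$ over nonrandom data satisfying Assumptions 1–4.

*Theorem 1:* There are absolute constants $c_0,C_0>0$ with the following property. Let $\ell\ge\ln(2nB/m)$ and $\bar d=d+\kappa^2\ell^3$. *If* Assumptions 1–5 hold and
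$$\alpha\le c_0/\bar d,\qquad \beta\ge\kappa\ell\delta/c_0, \tag{4}$$
*then* algorithm (2) satisfies, for all $t$,
$$e_t\le2e_0\exp\Big(-\frac{\alpha\lfloor t/B\rfloor}{4096\,\kappa^2\ell}\Big)+\bar L,$$
where
$$\bar L=C_0\kappa^2\ell\Big[\frac{B\delta}{\alpha}+\sqrt\ell\Big(\beta\sqrt d+\frac{c_v}{M\beta\sqrt m}\Big)\Big]. \tag{5}$$

Take $\alpha=c_0/\bar d$ and $\beta=\max\{\kappa\ell\delta/c_0,\ (c_v/M)^{1/2}(dm)^{-1/4}\}$. Since $\kappa\ell^{3/2}\sqrt d\le\bar d$, bound (5) becomes
$$\bar L\le C\kappa^2\ell\Big[\bar dB\delta+\sqrt{\ell c_v/M}\,(d/m)^{1/4}\Big]. \tag{6}$$

The next theorem applies to every algorithm, with no restriction on messages, memory or measurement points.

*Theorem 2:* There are absolute constants $c_1,C_1>0$ with the following property. *If* $n\ge2$, $m=1$, $\kappa\ge1$, and $d\ge C_1\kappa^2\ln(2\kappa)$, *then* for every algorithm there are nonrandom data satisfying Assumptions 1–4, with zero noise and a complete graph, such that
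$$\limsup_{t\to\infty}e_t\ge c_1\kappa^2dB\delta.$$

Both theorems are proved in the Appendix. Combining Theorem 2 with (6) gives the main result.

*Corollary 1:* Let $n\ge2$, $m=1$, and $\ell=\ln(2nB)$. *If* $d\ge\kappa^2\max\{\ell^3,C_1\ln(2\kappa)\}$ and $c_v\le Md^{3/2}B^2\delta^2/\ell$, *then*
$$c_1\kappa^2dB\delta\le L^*\le C\kappa^2dB\delta\,\ell,$$
and algorithm (2) attains the upper bound.

For fixed shapes the slot length is a free parameter, so noise of any size can be averaged out.

*Corollary 2:* Let $\ell=\ln(2n(B_0+4))$. *If* the network has fixed shapes with parameters $(B_0,\mu)$ and Assumptions 1–3 and 5 hold, *then* a suitably tuned algorithm (2) has the asymptotic bound
$$C\kappa^2\ell\Big[\bar dB_0\delta+\big(\bar d^{\,2}\ell^2c_v^2\delta/M^2\big)^{1/5}\Big]. \tag{7}$$

*Proof:* Put $m^*=(\ell c_v/M)^{2/5}\bar d^{-3/5}\delta^{-4/5}$ and $m=\max\{1,\lceil m^*\rceil\}$. The window in the Examples satisfies $B\le B_0+4m\le5B_0+4m^*$ and $B/m\le B_0+4$. Substitute these into (6). ■

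For quadratic losses, including those in the experiment of [1], condition (3) cannot be dropped.

*Proposition 1:* Fix a sequence of graphs and shapes $\phi^j(z)=\frac12\langle z,H^jz\rangle$ with $H^j\succeq0$. *If* (3) holds for no pair $(B_0,\mu)$, *then* no algorithm has $e_t$ bounded uniformly over $t$ and over the trajectories satisfying Assumption 2. This is so even without noise and with $\theta_0=0$ known.

*Proof:* There are finitely many sets of agents. Hence one $\mu>0$ serves in (3) for all sets whose matrices have trivial common kernel. So for every $B_0$ there are $i$, $t\ge B_0$, and a unit vector $u$ with $H^ju=0$ whenever $(j,t-B_0+1)\rightsquigarrow(i,t)$.

Consider the two trajectories $\theta_s=\pm(s-t+B_0)_+\delta u$. All measurements that can influence agent $i$ by instant $t$ coincide for them. Their positions at instant $t$ are $2B_0\delta$ apart, so $e_t\ge B_0\delta$ for one of them. ■

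*Remarks.* 1. The messages need not have infinite precision. Rounding the votes and the initial registers to multiples of $\delta$ adds at most $\delta$ to the error in Lemma 2, and Theorem 1 remains true.

2. Suppose the target is at rest and $g_s^i$ is replaced by the exact derivative of the loss along $\Delta_k$. The error in Lemma 2 then vanishes, and the proof of Theorem 1 gives $\bar L=0$. With $\alpha=c_0/\bar d$, the time constant of the convergence is $O(\kappa^2\ell\bar dB)$. Taking the losses to be squared distances to convex sets gives a polynomial rate for linear equations and for convex feasibility under Assumption 4.

3. Optimality is claimed only in the setting of Corollary 1. The proof of Theorem 2 uses changing shapes, and its factor $B$ comes from intermittent excitation. We do not claim that (7) is optimal for fixed shapes, or that the noise term in (6) is optimal.

## VI. COMPARISON WITH LOCAL VOTING

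Let a fixed strongly connected graph have weights $a^{i,j}$, in-degrees $\deg_i=\sum_ja^{i,j}$, and Laplacian $\mathcal L$. Let $\pi$ be the probability vector with $\pi^{\mathrm T}\mathcal L=0$. Every two instants, the algorithm of [1] adds to $\widehat\theta^i$ an SPSA term and the voting term
$$-\gamma\sum_ja^{i,j}(\widehat\theta^i-\widehat\theta^j).$$
Here $\gamma$ stands for the product of the two gains in [1]. The step-size condition (6) of that paper implies $\gamma\deg_j\le2$ for all $j$.

*Proposition 2:* Let agent $j$ have the shape $\frac M2\|z\|^2$, let all other shapes and the noise be zero, and let $\theta_t=t\delta u$ with $\|u\|=1$. *If* $0<\gamma\deg_j\le2$, *then* every asymptotic bound for the algorithm of [1] satisfies
$$\bar L\ge\frac\delta2\Big(\frac1{\pi_j}-1\Big).$$

*Proof:* Put $A_k=\sum_{i\ne j}\pi_i\langle u,\mathbb E\widehat\theta_{2k}^i\rangle$. The agents $i\ne j$ have no SPSA term. Since $\pi^{\mathrm T}\mathcal L=0$,
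$$A_{k+1}-A_k=\gamma\pi_j\sum_ia^{j,i}\langle u,\mathbb E(\widehat\theta_{2k}^j-\widehat\theta_{2k}^i)\rangle\le4\pi_je_{2k}.$$
A bounded error forces $A_k/k\to2\delta(1-\pi_j)$. Hence $2\delta(1-\pi_j)\le4\pi_j\bar L$. ■

In this example $\kappa=1$, and two cases are instructive.

On the complete graph, any choice of weights leaves some agent with $\pi_j\le1/n$. If that agent is the informative one, local voting has error at least $(n-1)\delta/2$. Bound (7) is $O((d+\ln^3n)\,\delta\ln n)$.

Next, let agent $i$ listen with unit weights to agent $i+1$ (if $i<n$) and to agent $1$ (if $i>1$). This graph is strongly connected, with diameter $n-1$. For $j\ge2$ we have $\pi_j\deg_j=\pi_{j-1}$, so $\pi_n=2^{2-n}\pi_1$. If agent $n$ is the informative one, local voting has error at least $2^{n-3}\delta$. Bound (7) is $O((d+\ln^3n)\,n\delta\ln n)$.

## VII. CONCLUSIONS

One random direction can serve both to probe the losses and to compress the consensus step. The resulting algorithm tracks a common minimizer of convex losses over switching digraphs under joint excitation alone, with two numbers per message. For changing shapes, high dimension and small noise, its error is within a factor $O(\ln(2nB))$ of the best possible. It remains open whether this factor is needed for short messages, and what the minimax error is when $d$ is below $\kappa^2$.

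## APPENDIX

Dividing the observations by $M$, we assume $M=1$ throughout. The noise bound becomes $c_v/M$.

### A. Two lemmas

The first lemma describes the projected midrange. The vector $\mathbb Ea(G)$ in it is the Steiner point of the convex hull of $S$.

*Lemma 1:* Let $S\subset\mathbb R^d$ have at most $N$ points, all of norm at most $R$. Let $D$ be its diameter, and let $z\in S$. Put
$$h(x)=\tfrac12\Big(\max_{w\in S}\langle x,w-z\rangle+\min_{w\in S}\langle x,w-z\rangle\Big).$$
Let $a(x)$ maximize $\langle x,\cdot\rangle$ over $S$, and put $\rho^2=\mathbb E\|a(G)-z\|^2$ for a standard Gaussian $G$. If $\Delta$ is uniform on the sphere of radius $\sqrt d$, then
$$2\,\mathbb E[\langle z,\Delta\rangle h(\Delta)]\le R^2-\|z\|^2-\rho^2,\qquad \mathbb Eh(\Delta)^2\le\rho^2,$$
$$\rho^2\ge\frac{D^2}{8\pi\ln(2N)},\qquad \|h(\Delta)\|_{\psi_2}\le CD.$$

*Proof:* The function $h$ is odd, positively homogeneous and $D$-Lipschitz. The last claim therefore follows from P3.

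Write $G=\chi\Delta$, where $\chi\ge0$ is independent of $\Delta$ and $\mathbb E\chi^2=1$. By homogeneity, the first two expectations do not change when $\Delta$ is replaced by $G$. Almost everywhere,
$$\nabla h(x)=\tfrac12\big(a(x)+a(-x)\big)-z.$$
Thus P4 gives $\mathbb E[Gh(G)]=\mathbb Ea(G)-z$ and $\mathbb Eh(G)^2\le\rho^2$. The first claim follows from the identity $2\langle z,a-z\rangle=\|a\|^2-\|z\|^2-\|a-z\|^2$.

For the third claim we may assume $D>0$. Put $H=\langle G,a(G)-z\rangle$. Restricting the maximum to two points at distance $D$ gives $\mathbb EH\ge D/\sqrt{2\pi}$. On the other hand, $H\le\|a(G)-z\|\,\Gamma$, where
$$\Gamma=\max_{w\in S\setminus\{z\}}\frac{|\langle G,w-z\rangle|}{\|w-z\|}.$$
Since $\mathbb E\exp(\Gamma^2/4)\le\sqrt2N$, Jensen's inequality gives $\mathbb E\Gamma^2\le4\ln(2N)$. By the Cauchy–Schwarz inequality, $D^2/(2\pi)\le4\rho^2\ln(2N)$. ■

Now fix a window $k$ and condition on $\mathcal F_k$. Write
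$$\Delta=\Delta_k,\qquad \theta^\circ=\theta_{(k-1)B},\qquad z^j=\widehat\theta^j_{(k-1)B}-\theta^\circ,$$
$$\eta=\beta\sqrt d+B\delta+\frac{c_v}{M\beta\sqrt m}.$$

*Lemma 2:* If $\beta\ge\delta$, then for every agent $j$ and every slot end $s$ in the window,
$$|g_s^j-\langle\Delta,\nabla\phi_s^j(z^j)\rangle|\le\frac\delta\beta\|\nabla\phi_s^j(z^j)\|+\xi_s^j,$$
where $\xi_s^j\ge0$ and $\|\xi_s^j\|_{\psi_2}\le C\eta$.

*Proof:* Drop the indices $j$ and $s$. Put $w_t=z-(\theta_t-\theta^\circ)$. Then $\|w_t-z\|\le B\delta$ and $\|w_t-w_{t-1}\|\le\delta$. For a pair of measurements in the slot,
$$\begin{aligned}\sigma_l(y_{2l}-y_{2l-1})={}&\big[\phi(w_{2l}+\beta\Delta)-\phi(w_{2l}-\beta\Delta)\big]\\&+\sigma_l\big[\phi(w_{2l}-\sigma_l\beta\Delta)-\phi(w_{2l-1}-\sigma_l\beta\Delta)\big]\\&+\sigma_l(v_{2l}-v_{2l-1}).\end{aligned}$$

Divide the first bracket by $2\beta$ and subtract $\langle\Delta,\nabla\phi(z)\rangle$. The result is an odd function of $\Delta$. On the ball of radius $\sqrt d$, its gradient has norm at most $B\delta+\beta\sqrt d$. By P3, its $\psi_2$-norm is at most $C\eta$.

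By the mean value theorem, the second bracket has absolute value at most $\delta(\|\nabla\phi(z)\|+B\delta+\beta\sqrt d)$. After division by $2\beta$, this is at most $(\delta/\beta)\|\nabla\phi(z)\|+\eta$.

Both bounds are preserved by averaging over the $m$ pairs. Finally, the noise is fixed by the conditioning and the signs are independent of it. By P1, the averaged noise term has $\psi_2$-norm at most $Cc_v/(M\beta\sqrt m)$. ■

### B. Proof of Theorem 1

We keep the conditioning on $\mathcal F_k$ until the last step. The constant $c_0$ is taken small enough for each of its finitely many uses.

*Step 1: the points behind the votes.* Put $R=\max_j\|z^j\|$. For agent $i$ define
$$S^i=\{z^j:(j,(k-1)B+1)\rightsquigarrow(i,kB)\}\cup\{z^j-\nabla\phi_s^j(z^j):(j,s)\in\mathcal C_k^i\},$$
and let $D^i$ be its diameter. This set is $\mathcal F_k$-measurable, contains $z^i$, and has at most $nB/m$ points.

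A convex function with 1-Lipschitz gradient and minimum at $0$ satisfies $\langle\nabla\phi(z),z\rangle\ge\|\nabla\phi(z)\|^2$. Hence $\|z-\nabla\phi(z)\|\le\|z\|$. So all points of $S^i$ have norm at most $R$, and $D^i\le2R$.

If $(j,s)\in\mathcal C_k^i$, then both $z^j$ and $z^j-\nabla\phi_s^j(z^j)$ lie in $S^i$. Therefore
$$\|\nabla\phi_s^j(z^j)\|\le D^i,\qquad \|\nabla\phi_s^j(z^i)\|\le D^i+\|z^i-z^j\|\le2D^i.$$
Applying Assumption 4 at $z^i$ yields
$$\|z^i\|\le2\kappa D^i. \tag{8}$$

*Step 2: one agent.* Drop the index $i$. At the end of the window, the registers hold the maximum and minimum of all values that have reached the agent. Up to the common shift $\langle\Delta,\theta^\circ\rangle$ and the errors in Lemma 2, these values are $\langle\Delta,w\rangle$ for $w\in S$. A midrange changes by at most the largest change of its arguments. Thus (2) reads
$$\tilde z:=\widehat\theta_{kB}-\theta^\circ=z+\alpha\Delta\,(h(\Delta)+\epsilon),$$
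with $h$ as in Lemma 1. By Lemma 2 and P2,
$$\|\epsilon\|_{\psi_2}\le C\big(\delta D/\beta+\sqrt\ell\,\eta\big). \tag{9}$$

Write $\|\tilde z\|^2=\|z\|^2+\alpha Y$, where
$$Y=2\langle z,\Delta\rangle(h+\epsilon)+\alpha d\,(h+\epsilon)^2.$$
We have $\alpha d\le1/4$ and $\mathbb E\langle z,\Delta\rangle^2=\|z\|^2$. Lemma 1 gives
$$\mathbb EY\le R^2-\|z\|^2-\frac{D^2}{16\pi\ell}+2\|z\|(\mathbb E\epsilon^2)^{1/2}+\tfrac12\mathbb E\epsilon^2.$$
By (8) and (9), the last two terms sum to at most
$$C\kappa\frac\delta\beta D^2+C\kappa\sqrt\ell\,D\eta+C\ell\eta^2.$$
By (4) and Young's inequality, this is at most $D^2/(300\ell)+C_2\kappa^2\ell^2\eta^2$ for an absolute constant $C_2\ge1$. Hence
$$\mathbb EY\le R^2-\|z\|^2-\frac{D^2}{64\ell}+C_2\kappa^2\ell^2\eta^2.$$

Define
$$\lambda=\frac1{512\kappa^2\ell},\qquad \nu^2=\frac{C_2\kappa^2\ell^2\eta^2}{\lambda},\qquad X=\|z\|^2+\nu^2,\qquad X_*=R^2+\nu^2.$$
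By (8), $D^2/(128\ell)\ge\lambda\|z\|^2$. Therefore
$$\mathbb EY\le X_*-(1+\lambda)X-\frac{D^2}{128\ell}+2\lambda\nu^2. \tag{10}$$
Also $D\le2R$ and $\sqrt\ell\,\eta\le\nu$. So P1, P3, Lemma 1 and (9) give
$$\|Y\|_{\psi_1}\le C\sqrt{X_*}\,\big(D+\sqrt\ell\,\eta\big)\le CX_*. \tag{11}$$

*Step 3: a high power.* To control the worst agent, put $q=8\ell/\lambda=4096\kappa^2\ell^2$. By (4), $q\alpha\ell\le4096c_0$.

Let $\bar X=\max\{X,X_*/2\}$. Since $X+\alpha Y=\|\tilde z\|^2+\nu^2>0$, Taylor's formula gives
$$(X+\alpha Y)^q\le X^q+q\alpha X^{q-1}Y+\tfrac12q^2\alpha^2\bar X^{q-2}Y^2\exp(2q\alpha|Y|/X_*).$$
For small $c_0$, (11) implies $\mathbb E\exp(4q\alpha|Y|/X_*)\le2$. By the Cauchy–Schwarz inequality, (11), and $X_*\le2\bar X$, the expectation of the last term is at most
$$Cq^2\alpha^2\bar X^{q-1}(D^2+\ell\eta^2)\le q\alpha\big[X^{q-1}+(X_*/2)^{q-1}\big]\frac{D^2+\ell\eta^2}{128\ell}.$$

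In the part multiplied by $X^{q-1}$, the term $D^2/(128\ell)$ cancels against (10), and $\eta^2/128\le\lambda\nu^2$. In the other part, the fraction is at most $X_*$. Thus
$$\mathbb E(X+\alpha Y)^q\le X^q+q\alpha X^{q-1}\big[X_*-(1+\lambda)X+3\lambda\nu^2\big]+q\alpha2^{1-q}X_*^q. \tag{12}$$

*Step 4: all agents.* Put
$$V=\Big(\sum_i(\|z^i\|^2+\nu^2)^q\Big)^{1/q},$$
and define $\tilde V$ in the same way from the $\tilde z^i$. Then $X_*\le V$, and Hölder's inequality gives $\sum_i(X^i)^{q-1}\le n^{1/q}V^{q-1}$. The choice of $q$ ensures
$$n^{1/q}\le\exp(\lambda/8)\le1+\lambda/4,\qquad n2^{1-q}\le\lambda/4.$$
Summing (12) over the agents gives
$$\mathbb E\tilde V^q\le V^q\Big[1-\frac{q\alpha\lambda}2+\frac{4q\alpha\lambda\nu^2}V\Big].$$
By Jensen's inequality and $(1+x)^{1/q}\le1+x/q$ for $x\ge-1$,
$$\mathbb E[\tilde V\mid\mathcal F_k]\le(1-\alpha\lambda/2)V+4\alpha\lambda\nu^2. \tag{13}$$

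*Step 5: the drift.* Let $V_k$ be the same functional of the errors $\widehat\theta_{kB}^i-\theta_{kB}$, so that $V=V_{k-1}$. These errors differ from the $\tilde z^i$ by a vector of norm at most $B\delta$. Minkowski's inequality in $\ell_{2q}$ gives $\sqrt{V_k}\le\sqrt{\tilde V}+2B\delta$.

Put $u_k=(\mathbb EV_k)^{1/2}$, now with unconditional expectation. By (13),
$$u_k\le\big((1-\alpha\lambda/2)u_{k-1}^2+4\alpha\lambda\nu^2\big)^{1/2}+2B\delta\le(1-\alpha\lambda/8)\max\{u_{k-1},4\nu\}+2B\delta.$$
Induction yields
$$u_k\le(1-\alpha\lambda/8)^ku_0+4\nu+\frac{16B\delta}{\alpha\lambda}.$$
We have $u_0\le2e_0+2\nu$, and $e_t\le u_k+B\delta$ for $k=\lfloor t/B\rfloor$. Finally, $\nu\le C\kappa^2\ell^{3/2}\eta$ and $\sqrt\ell\le1/\alpha$. This gives (5). ■

### C. Proof of Theorem 2

Agents other than 1 and 2 receive zero losses. Agents 1 and 2 have nonzero losses only in the last slot of each window, which we call *informative*. The graph is complete, so both informative losses belong to every $\mathcal C_k^i$.

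The data are built in consecutive epochs. Suppose the earlier epochs are fixed, and move the origin to the current minimizer. Call the agents' present knowledge, together with all their future random choices, the *seed*. We draw the next epoch at random, independently of the seed. We then show that the final error of agent 1 is at least $c\kappa^2dB\delta$ with probability at least $1/4$. Some realization of the epoch has the same property. Fixing it and repeating proves the theorem.

Assume first that $\kappa\ge9$. Put
$$K=\lfloor\kappa^2/81\rfloor,\qquad w=\lfloor d/512\rfloor.$$
Take $C_1$ large enough that $w\ge1$ and $d\ge4K$.

*Step 1: the data.* Let $a_1,\dots,a_{2K}$ be a uniformly random orthonormal system. The epoch has $K$ stages of $w$ windows each. The minimizer is
$$\theta=s\sum_{j=1}^{2K}a_j.$$
The amplitude $s$ starts at $0$ and grows by $\delta/\sqrt{2K}$ at every instant except the last one of each window. Thus Assumption 2 holds, and $\theta$ is at rest during each informative slot.

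In an informative slot of stage $r$, put
$$p=s\sum_{j<r}a_j,\qquad Q=\mathrm{conv}\big(\{x:\|x-p\|\le s/2\}\cup\{\theta\}\big).$$
The two losses are
$$F^1(x)=\tfrac12\langle a_r,x-\theta\rangle^2=\tfrac12(\langle a_r,x\rangle-s)^2,\qquad F^2(x)=\tfrac12\mathrm{dist}(x,Q)^2.$$
Both are convex, have 1-Lipschitz gradients, and are minimized at $\theta$. So Assumption 1 holds.

*Step 2: excitation.* Every $\zeta\in Q-\theta$ has the form $\tau(p-\theta+b)$ with $0\le\tau\le1$ and $\|b\|\le s/2$. Consequently $|\langle a_r,\zeta\rangle|\ge\tau s/2$ and $\|\zeta\|\le\tau s(\sqrt{2K}+\frac12)$, which gives
$$\|\zeta\|\le(2\sqrt{2K}+1)\,|\langle a_r,\zeta\rangle|.$$

Given $z$, let $\zeta$ be its projection on $Q-\theta$. The gradients of the two losses at $\theta+z$ have norms $|\langle a_r,z\rangle|$ and $\|z-\zeta\|$. Let $g$ be the larger of these. Then $|\langle a_r,\zeta\rangle|\le2g$, so
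$$\|z\|\le g+(2\sqrt{2K}+1)\,2g\le9\sqrt K\,g\le\kappa g.$$
This is Assumption 4.

*Step 3: agent 2 rarely sees the target.* Suppose that
$$\langle x-p,\theta-p\rangle\le\tfrac s2\|x-p\|. \tag{14}$$
We claim that
$$F^2(x)=\tfrac12\big(\|x-p\|-s/2\big)_+^2. \tag{15}$$
This is clear if $\|x-p\|\le s/2$. Otherwise put $u=(x-p)/\|x-p\|$. By (14), $Q$ lies in the half-space $\langle u,\cdot-p\rangle\le s/2$. It also contains $p+su/2$, which is therefore the point of $Q$ nearest to $x$. This proves (15).

Define the *ideal run* by giving agent 2 the answer (15) at every informative measurement. In stage $r$ of this run, all measurement points are determined by the seed, by $a_1,\dots,a_{r-1}$, and by the inner products of $a_r$ with the earlier informative points of the stage. We show that, with probability at least $3/4$, all informative points of agent 2 in this run satisfy (14).

Condition on the seed and $a_1,\dots,a_{r-1}$. Then $a_r$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Project the $4w$ informative points of the stage on this subspace and orthonormalize them in order. When a point gives no new direction, add an arbitrary one. Let $W$ be the resulting span and $P_W$ the projection on it.

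Given its earlier coordinates, the remaining component of $a_r$ is uniform on a sphere. Hence its coordinates along these adaptive directions have the same joint law as along $4w$ fixed orthonormal directions. In particular, $\mathbb E\|P_Wa_r\|^2\le8w/d\le1/64$. By P3 and P1,
$$P(\|P_Wa_r\|>1/4)\le2\exp(-cd). \tag{16}$$
Since $p$ lies in the span of $a_1,\dots,a_{r-1}$, every informative point $x\ne p$ of the stage satisfies $|\langle u,a_r\rangle|\le\|P_Wa_r\|$, where $u=(x-p)/\|x-p\|$.

Now condition on $a_r$ as well. The vector $u$ is then fixed. The sum $\sum_{j>r}a_j$ is uniform on a sphere of radius at most $\sqrt{2K}$ in dimension at least $d/2$. By P3 and P1,
$$P\Big(\Big\langle u,\sum_{j>r}a_j\Big\rangle>\frac14\Big)\le2\exp(-cd/K). \tag{17}$$

Because $\theta-p=s\sum_{j\ge r}a_j$, inequality (14) holds unless one of the events in (16) and (17) occurs. There are $K$ stages, and agent 2 has $2wK$ informative points. The total failure probability is at most
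$$2K\exp(-cd)+4wK\exp(-cd/K).$$
This is at most $1/4$ when $d\ge C_1\kappa^2\ln(2\kappa)$ and $C_1$ is large. Outside the failure event, induction over the instants shows that the real and ideal runs coincide.

*Step 4: the final error.* The last estimate of agent 1 in the ideal run depends only on the seed and $a_1,\dots,a_K$. Given these, the vector $s\sum_{j>K}a_j$ has a symmetric distribution and norm $s\sqrt K$. So, with probability at least $1/2$, the ideal estimate is at distance at least $s\sqrt K$ from $\theta$. The same holds for the real estimate with probability at least $1/4$. At the end of the epoch,
$$s\sqrt K=\frac{Kw(B-1)\delta}{\sqrt2}\ge c\kappa^2dB\delta.$$

It remains to treat $1\le\kappa<9$. Use one stage of $w$ windows with $\theta=sa_1$, where $s$ grows by $\delta$ at every instant except the last one of each window. In the informative slots, give both agents the loss $\frac12\|x-\theta\|^2$. Assumptions 1–4 hold, and each answer is determined by $x$, $s$, and $\langle a_1,x\rangle$.

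By (16), with probability at least $3/4$ the component of $a_1$ orthogonal to $W$ has norm at least $\sqrt{15}/4$. This component is conditionally symmetric given the seed and the observed inner products. Hence the final error is at least $\frac{\sqrt{15}}4w(B-1)\delta\ge c\kappa^2dB\delta$ with probability at least $3/8$. ■
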